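# The Memory Cost of Fast Hypothesis Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hypothesis verification, an agent selects experiments so that its confidence in a given hypothesis grows quickly. The optimal rate can be attained without memory, but the shortfall after $n$ experiments is then of order $\sqrt n$. Strategies that store the posterior belief can keep the shortfall bounded. This paper determines how many memory states are needed to sustain this improvement up to time $N$. For almost every instance, a controller with a clock needs $N^{\gamma+o(1)}$ states, where $1/\gamma=2/d+2/m$, $d$ is the dimension of the relevant part of the belief, and $m$ is the dimension of the observation noise. Without a clock, $m$ is replaced by $m+2$. For every nondegenerate instance, the exponent with a clock is characterized by how closely a sparse lattice can approximate the log-likelihood ratios. The first example of Kartik, Nayyar and Mitra needs $\Theta(\log N)$ states. Almost every small perturbation of it needs $N^{1/3+o(1)}$ states with a clock and $N^{2/5+o(1)}$ without.

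## I. Introduction

An agent that wishes to confirm a hypothesis must gather evidence against all of its alternatives. Since observations are noisy, the evidence against some alternative will fall behind, and an adaptive agent can respond by changing experiments. To do so, it has to remember something about the past.

Kartik, Nayyar and Mitra [1] formulate this task as an average-reward Markov decision process on the posterior belief. They show that the optimal confidence rate is the value $R^*$ of a zero-sum game, and that a memoryless randomized strategy attains it. In their simulations that strategy converges slowly, while a belief-based heuristic converges quickly. They leave better non-asymptotic performance as a direction for future work.

We prove that this improvement has an unavoidable cost in memory, and we find the cost. Call $nR^*$ minus the expected gain in confidence the *regret*, and require it to stay bounded for $n\le N$. Up to logarithmic factors, a controller with a clock can do this by storing the belief on a grid, with $N^{d/2}$ states, or by storing outcome counts, with $N^{m/2}$ states. For almost every instance, neither method is optimal. The contributions are as follows.

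1. For every nondegenerate instance, we show that any controller with few states and bounded regret yields a sparse lattice that approximates the log-likelihood ratios. Conversely, such a lattice yields a controller (Theorems IV.1 and IV.2).
2. For almost every instance, we find the exact memory exponents, which are
$$\frac{dm}{2(d+m)}\ \text{ with a clock},\qquad \frac{d(m+2)}{2(d+m+2)}\ \text{ without one}.$$
We also find the tradeoff between memory and moderately growing regret (Theorem V.1).
3. For rational probabilities, we show that the requirement with a clock is either at most polylogarithmic or at least polynomial. The two examples in [1] fall on opposite sides.

Section II states the problem, and Section III relates it to a lattice of count vectors. Sections IV and V treat given and typical instances. Section VI contains examples, and Section VII concludes.

### A. Prior Work

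Sequential experiment design goes back to Chernoff [2]. Keener [3] and Lalley and Lorden [4] studied second-order performance in the stopping time formulation, and [4] obtains bounded excess under an inward drift condition. For homogeneous anomaly detection, [5] shows that an adaptive rule keeps the evidence balanced. Peng and Cheng [6] recently found a range of excess orders in degenerate games. These works do not restrict memory. That unrestricted feedback gives bounded regret in nondegenerate games is thus not new, and Lemmas III.1 and IV.2 are versions of known arguments.

Testing with finite memory was initiated in [7], [8] and is surveyed in [9]. There, memory limits the final decision. Here, it limits only the selection of experiments. Finite-memory control of general POMDPs is studied in [10], [11].

The closest lower bound is that of Braverman, Garg and Woodruff [12], who show that computing the majority of $N$ random bits takes $\Omega(\log N)$ bits of memory. We borrow their idea that the memory must retain information about the recent past at many time scales. Our problem needs the sharp coefficient of $\log N$, for real vector increments whose law is chosen by the controller. The passage from an automaton to a lattice is similar in spirit to [13], which concerns worst-case turnstile streams. We know of no earlier determination of the exponents above.

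### B. Notation

Random variables are in boldface, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal F_n$ is the history through step $n$. Positive constants $c,C$ may change between lines. They depend on the instance and on fixed parameters, but not on $N$ or the controller. The *density* of a lattice is the reciprocal of its covolume.

We use Minkowski's second theorem [14]: the successive minima of a symmetric convex body $\mathcal K$, with respect to a lattice $\Gamma$ of full rank $r$, have product at most $2^r\operatorname{covol}(\Gamma)/\operatorname{vol}(\mathcal K)$.

## II. Problem Formulation

The sets $\mathcal H$ of hypotheses, $\mathcal U$ of experiments and $\mathcal Y$ of outcomes are finite, with $|\mathcal Y|\ge2$. An *instance* is a family of strictly positive distributions $p_h^u$ on $\mathcal Y$. "Almost every" refers to Lebesgue measure on instances. The prior is strictly positive.

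Hypothesis 1 is to be verified, and all probabilities are conditioned on it. Successive uses of $u$ read an i.i.d. sequence with law $p_1^u$, and the sequences for different experiments are independent. Let $\boldsymbol\rho(n+1)$ be the posterior after $n$ observations. As in [1], the confidence is $\mathcal C_1(\rho)=\log\frac{\rho_1}{1-\rho_1}$, and a strategy $g$ has rate
$$J_n(g)=\tfrac1n\,\mathbb E^g[\mathcal C_1(\boldsymbol\rho(n+1))-\mathcal C_1(\boldsymbol\rho(1))].$$

For $j\ne1$, put $\lambda_j(u,y)=\log(p_1^u(y)/p_j^u(y))$ and $D_{uj}=D(p_1^u\|p_j^u)$. Let $R^*$ be the value of the matrix game $D$, in which the maximizer selects $u$. The *regret* is
$$\mathrm{Reg}_n(g)=n(R^*-J_n(g)).$$

**Definition II.1 (Controller).** A *clocked controller with $S$ states* has memory $\mathbf M_n\in\{1,\dots,S\}$, with $\mathbf M_0$ fixed. Using fresh randomness, it draws
$$\mathbf U_n\sim\pi_n(\cdot\mid\mathbf M_{n-1}),\qquad \mathbf M_n\sim\phi_n(\cdot\mid\mathbf M_{n-1},\mathbf U_n,\mathbf Y_n).$$
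It is *stationary* if $\pi_n$ and $\phi_n$ do not depend on $n$.

Let $S_{\rm c}(N,\Delta)$ and $S_{\rm s}(N,\Delta)$ be the least numbers of states with which a clocked or stationary controller achieves $\max_{n\le N}\mathrm{Reg}_n\le\Delta$. Clearly $S_{\rm c}\le S_{\rm s}$. The kernels may depend arbitrarily on the instance, $N$ and $\Delta$. Confidence is still evaluated on the full record, so the objective of [1] is unchanged.

### A. Regular Instances

**Definition II.2.** An instance is *regular* if the game has an equilibrium $(\alpha,\beta)$, with supports $\mathcal U^*$ and $\mathcal H^*$, such that $(D_{uj})_{u\in\mathcal U^*,j\in\mathcal H^*}$ is square and invertible, and
$$(D\beta)_u<R^*\ \ (u\notin\mathcal U^*),\qquad(\alpha^{\top}D)_j>R^*\ \ (j\notin\mathcal H^*).$$

Following [1], we call the elements of these supports *critical*. Regularity is an open condition, and the critical sets are locally constant.

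**Lemma II.1.** *Almost every instance is regular.*

*Proof.* Given $p_1$, the entries of $D$ are independent and atomless. Hence, almost surely, every square submatrix of $[D\ \mathbf 1]$ and of $[D^\top\ \mathbf 1]$ is invertible. Take an equilibrium with supports $I,J$ and best-response sets $I'\supseteq I$, $J'\supseteq J$. The matrix $[D_{I'J}\ \mathbf 1]$ annihilates $(\beta_J,-R^*)$, so $|I'|\le|J|$. Symmetrically, $|J'|\le|I|$. All four sets therefore have the same size. ∎

From now on the instance is regular. Put
$$d=|\mathcal H^*|-1,\qquad m=(d+1)(|\mathcal Y|-1).$$
If $d=0$, repeating the one critical experiment gives bounded regret, so we assume $d\ge1$.

## III. Lattice Formulation

Let $E=\{x\in\mathbb R^{\mathcal H^*}:\sum_j\beta_jx_j=0\}$, which has dimension $d$. Put $\ell_j=\lambda_j-\sum_i\beta_i\lambda_i$ and $\ell=(\ell_j)_{j\in\mathcal H^*}$. The *imbalance* is
$$\mathbf X_n=\sum_{k\le n}\ell(\mathbf U_k,\mathbf Y_k)\in E.$$

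A critical experiment $u$ gives it the drift $\mu_u=(D_{uj}-R^*)_{j\in\mathcal H^*}$. These $d+1$ vectors are affinely independent, and $\sum_u\alpha_u\mu_u=0$. Thus the origin is interior to their convex hull, and
$$\min_{u\in\mathcal U^*}\langle\mu_u,x\rangle\le-c\|x\|\qquad(x\in E).\tag{1}$$

**Lemma III.1.** *(a) If $\mathrm{Reg}_n\le\Delta$ with $\Delta\ge1$, then $\mathbb E\|\mathbf X_n\|$ and the expected number of non-critical experiments up to time $n$ are at most $C\Delta$.*

*(b) If only critical experiments are used, then $\mathrm{Reg}_n\le C(1+\mathbb E\|\mathbf X_n\|)$.*

*Proof.* Put $\mathbf X_{n,j}=\sum_{k\le n}\ell_j(\mathbf U_k,\mathbf Y_k)$ for every $j\ne1$, and let $\tilde\rho$ be the prior conditioned on the alternatives. By Bayes' rule,
$$\mathrm{Reg}_n=\mathbb E\sum_{k\le n}\big(R^*-(D\beta)_{\mathbf U_k}\big)+\mathbb E\log\sum_{j\ne1}\tilde\rho_je^{-\mathbf X_{n,j}}.\tag{2}$$
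Part (a) follows from regularity and the bound $\max_j(-x_j)\ge c\|x\|$ on $E$.

For (b), it suffices to bound $\mathbb E(-\mathbf X_{n,j})^+$ for non-critical $j$. By affine independence, there are $\zeta$ and $w$ with $D_{uj}-R^*=\zeta+\langle w,\mu_u\rangle$ for all critical $u$. Averaging with $\alpha$ gives $\zeta>0$. Hence
$$\mathbf X_{n,j}=\zeta n+\langle w,\mathbf X_n\rangle+\mathbf G_n,$$
where $\mathbf G_n$ is a martingale with bounded increments. Finally, $\mathbb E(|\mathbf G_n|-\zeta n)^+\le\mathbb E\mathbf G_n^2/(4\zeta n)\le C$. ∎

By (2), every strategy has regret at least $-C$, so bounded regret means optimality up to an additive constant. Under independent sampling from $\alpha$, the imbalance is a centered random walk and the regret is $\Theta(\sqrt n)$.

Let $\mathcal A=\mathcal U^*\times\mathcal Y$. For $v\in\mathbb R^{\mathcal A}$, define its *time*, *noise* and *imbalance* by
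$$\tau v=\sum_{u,y}v_{uy},\qquad(\Pi v)_{uy}=v_{uy}-p_1^u(y)\sum_{y'}v_{uy'},\qquad Lv=\sum_{u,y}v_{uy}\ell(u,y).$$
The range $F$ of $\Pi$ has dimension $m$. The map $(\tau,\Pi,L)$ is an isomorphism onto $\mathbb R\times F\times E$. Indeed, $\Pi v=0$ forces $v_{uy}=n_up_1^u(y)$, and then $\tau v=0$ and $Lv=0$ force all $n_u=0$ by affine independence. The vector $\bar v=(\alpha_up_1^u(y))$ maps to $(1,0,0)$, so
$$\|v-(\tau v)\bar v\|\le C(\|\Pi v\|+\|Lv\|).\tag{3}$$
The lattice $\Gamma_0=\mathbb Z^{\mathcal A}\cap\ker\tau$ has rank $r=m+d$.

Let $\mathbf V(n',n]\in\mathbb Z^{\mathcal A}$ count the pairs of $\mathcal A$ observed during $(n',n]$. Its noise is a martingale in $n$ with bounded increments, so
$$\mathbb E\|\Pi\mathbf V(n',n]\|^2\le C(n-n').\tag{4}$$
Call the interval *clean* if it contains only critical experiments. In that case $\tau\mathbf V=n-n'$ and $L\mathbf V=\mathbf X_n-\mathbf X_{n'}$.

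**Lemma III.2.** *There is $c_0>0$ such that, if $\tau v=t\ge1$ and $\|\Pi v\|+\|Lv\|\le c_0t$, then under any strategy*
$$\mathbb P(\mathbf V(n,n+t]=v\mid\mathcal F_n)\le Ct^{-m/2}.$$

*Proof.* By (3), $n_u=\sum_yv_{uy}\ge ct$ for every critical $u$. The event prescribes the counts among the next $n_u$ entries of the outcome sequence of each $u$. These are independent multinomial vectors, whose atoms are at most $Cn_u^{-(|\mathcal Y|-1)/2}$. ∎

The following quantity will govern the memory requirement.

**Definition III.1.** Let $\Psi(\sigma)$ be the infimum of the densities of full-rank lattices $\Lambda\subset E$ such that some translate of $\Lambda$ comes within distance $\sigma$ of every point $\ell(a)$, $a\in\mathcal A$.

The function $\Psi$ is nonincreasing, and a cubic grid gives $\Psi(\sigma)\le C\sigma^{-d}$.

**Lemma III.3.** *Let $\hat L:\mathbb R^{\mathcal A}\to E$ be linear and sufficiently close to $L$. Then $\hat L\Gamma_0$ is discrete if and only if $\Gamma_0\cap\ker\hat L$ has rank $m$. In that case its density $H$ is within constant factors of $\operatorname{covol}(\Gamma_0\cap\ker\hat L)$, and any ball of radius $R\ge1$ contains at most $CHR^d$ of its points.*

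*Proof.* On $\ker\tau$, the map $\hat L$ is onto $E$ and its $d$ nonzero singular values lie in $[c,C]$. The group $\hat L\Gamma_0$ spans $E$, so it is discrete exactly when its rank is $d$. This gives the first claim.

In that case, the orthogonal projection of $\Gamma_0$ along $\ker\tau\cap\ker\hat L$ has covolume $\operatorname{covol}(\Gamma_0)/\operatorname{covol}(\Gamma_0\cap\ker\hat L)$, which gives the second. Since $\hat L\Gamma_0$ is generated by bounded vectors, its Voronoi cell has bounded diameter. Comparing volumes gives the third. ∎

A lattice $\Lambda$ as in Definition III.1 defines a map $\hat L$, with $\|\hat L-L\|\le C\sigma$ and $\hat L\Gamma_0\subseteq\Lambda$, by replacing each $\ell(a)$ with its approximation. In particular, $\Psi(\sigma)\ge c$ for small $\sigma$.

## IV. Memory Requirement of a Given Instance

The first lemma says that the two states at the ends of a block must almost determine the displacement within it. Whatever they fail to record is never corrected, and it accumulates over blocks.

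**Lemma IV.1.** *Suppose a controller has $\mathbb E\|\mathbf X_n\|\le\Theta$ for all $n\le N$. Let $0\le n_0<\dots<n_B\le N$ be deterministic, and put $\boldsymbol\xi_b=\mathbf X_{n_b}-\mathbf X_{n_{b-1}}$. Then*
$$\sum_{b=1}^B\mathbb E\big\|\boldsymbol\xi_b-\mathbb E[\boldsymbol\xi_b\mid\mathbf M_{n_{b-1}},\mathbf M_{n_b}]\big\|\le7\Theta\sqrt B.$$
*For a stationary controller, this also holds if $n_0=0$ and the gaps are i.i.d. and independent of the process, with $n_B\le N$.*

*Proof.* In both cases, the conditional law of $(\mathbf M_{n_b},\boldsymbol\xi_b)$ given the past depends only on $b$ and $\mathbf M_{n_{b-1}}$. Given all the boundary states, the $\boldsymbol\xi_b$ are therefore independent, and the law of each depends only on its two adjacent states.

Take a conditionally independent copy $(\boldsymbol\xi_b')$, and put $\boldsymbol\eta_b=\boldsymbol\xi_b-\boldsymbol\xi_b'$. With independent random signs, symmetry gives
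$$4\Theta\ge\mathbb E\Big\|\sum_b\pm\boldsymbol\eta_b\Big\|\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_b\|\boldsymbol\eta_b\|^2\Big)^{1/2}\ge\frac1{\sqrt{3B}}\sum_b\mathbb E\|\boldsymbol\eta_b\|.$$
The middle step is Khintchine's inequality. It follows from Hölder's inequality and the bound $\mathbb E\|\mathbf Z\|^4\le3(\mathbb E\|\mathbf Z\|^2)^2$ for a randomly signed sum $\mathbf Z$ of fixed vectors. Jensen's inequality in $\boldsymbol\xi_b'$ completes the proof. ∎

**Theorem IV.1.** *For every regular instance with $d\ge1$, all fixed $\Delta\ge1$ and $\epsilon>0$, and all large $N$,*
$$S_{\rm c}(N,\Delta)\ge N^{-\epsilon}\,\Psi(N^{-1/2+\epsilon}).$$

*Proof.* Consider a controller with $S$ states and regret at most $\Delta$ up to time $N$. Fix an integer $k\ge2$, and put
$$K=\lfloor N^{1/(2k+2)}\rfloor,\qquad\sigma=K^{-k},\qquad t_i=K^{2i}\quad(0\le i\le k).$$
We show that
$$\Psi(CK\sigma)\le CK^mS.\tag{5}$$
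Since $K\sigma\le CN^{-1/2+1/(k+1)}$, the theorem follows by taking $k$ large.

*Step 1: a time at which the state is accurate at all scales.* For $N/2<n\le N$, let $n_i=n-t_i$ and $\mathbf V_i=\mathbf V(n_i,n]$. Define
$$z_i(s',s)=\mathbb E[\mathbf X_n-\mathbf X_{n_i}\mid\mathbf M_{n_i}=s',\mathbf M_n=s],$$
with value zero on null events. Apply Lemmas III.1(a) and IV.1 to each of the $t_i$ arithmetic progressions with difference $t_i$. On average over $n$, this gives
$$\mathbb E\|\mathbf X_n-\mathbf X_{n_i}-z_i(\mathbf M_{n_i},\mathbf M_n)\|\le C\sqrt{t_i/N}\le C\sigma K^{i-1}.$$
Also on average, $(n_k,n]$ fails to be clean with probability at most $Ct_k/N\le CK^{-2}$.

Take a large constant $A\ge1$. By Markov's inequality, (4) and Lemma III.1(a), some $n$ has the following property. With probability at least $1/2$, the interval $(n_k,n]$ is clean and, for $0\le i\le k$,
$$\|\Pi\mathbf V_i\|\le AK^i,\qquad\|L\mathbf V_i\|\le A,\qquad\|L\mathbf V_i-z_i(\mathbf M_{n_i},\mathbf M_n)\|\le\sigma K^i.$$
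Fix this $n$, and call the event $\mathcal G$.

*Step 2: directions that the controller may forget.* Give $\ker\tau$ the Euclidean norm $|v|^2=\|\Pi v\|^2+\sigma^{-2}\|Lv\|^2$. For $1\le i\le k$, let $W_i$ be the real span of $\{v\in\Gamma_0:|v|\le4AK^i\}$. A fixed basis of $\Gamma_0$ has $|v|\le CK^k$, so $W_k=\ker\tau$ if $A$ is large.

Consider $\Pi:(W_i,|\cdot|)\to F$. Let $F_i\subseteq F$ be spanned by its left singular vectors with singular value at least $1/K$, and put $m_i=\dim F_i$. Then:

- (i) $\operatorname{dist}(\Pi v,F_i)\le|v|/K$ for $v\in W_i$.
- (ii) Every unit vector in $F_i$ equals $\Pi w$ for some $w\in W_i$ with $|w|\le K$.
- (iii) $m_1\le\dots\le m_k=m$.

Property (iii) holds because the $W_i$ increase, and the $m$ nonzero singular values on $W_k$ equal 1.

*Step 3: every other direction costs memory.* Fix a state $s$ and an index $1\le i\le k$. Consider the integer vectors $v$ with
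$$\tau v=t_i,\qquad\|\Pi v\|\le AK^i,\qquad\|Lv-z_i(\mathbf M_{n_i},s)\|\le\sigma K^i.$$
Any two differ by an element of $\Gamma_0$ of norm $|\cdot|\le4AK^i$. By (i), their noise vectors all lie within $4AK^{i-1}$ of one translate of $F_i$. This translate can be chosen as a function of $\mathbf M_{n_i}$.

Let $\mathcal E_i$ be the event that $w=\mathbf V(n_i,n_{i-1}]$ has $\Pi w$ within $5AK^{i-1}$ of that translate, and
$$\tau w=t_i-t_{i-1},\qquad\|\Pi w\|\le2AK^i,\qquad\|Lw\|\le2A.$$
Then $\mathcal E_i\in\mathcal F_{n_{i-1}}$. Since $w=\mathbf V_i-\mathbf V_{i-1}$, we have $\mathcal G\cap\{\mathbf M_n=s\}\subseteq\mathcal E_i$.

By volume, at most $CK^{im_i}K^{(i-1)(m-m_i)}$ integer vectors $w$ meet these conditions. For large $K$, Lemma III.2 gives each of them conditional probability at most $CK^{-im}$. Hence $\mathbb P(\mathcal E_i\mid\mathcal F_{n_i})\le CK^{-(m-m_i)}$. Multiplying these bounds in the time order $n_k<\dots<n_0$, and summing over $s$, yields
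$$S\ge c\,K^{\sum_{i=1}^k(m-m_i)}.\tag{6}$$

*Step 4: construction of the lattice.* For $1\le j\le m$, let $i_j=\min\{i:m_i\ge j\}$. By (iii),
$$\sum_ji_j=m+\sum_i(m-m_i).$$
Choose orthonormal vectors $e_j\in F_{i_j}$ inductively. By (ii), $e_j=\Pi w_j$ with $w_j\in W_{i_j}$ and $|w_j|\le K$.

Put $\theta_j=4Ar\sqrt m\,K^{i_j}$. Round $\theta_jw_j$ in a basis of $W_{i_j}$ made of lattice vectors of norm at most $4AK^{i_j}$. This gives $v_j\in\Gamma_0$ with
$$|v_j/\theta_j-w_j|\le1/(2\sqrt m).$$
The matrix with columns $\Pi v_j/\theta_j$ is then within $1/2$ of an orthogonal matrix, and $\|Lv_j\|/\theta_j\le(K+1)\sigma$. So the linear map $T:F\to E$ defined by $T\Pi v_j=Lv_j$ has norm at most $CK\sigma$.

The map $\hat L=L-T\Pi$ annihilates the $m$ independent vectors $v_j$, and $\|v_j\|\le C\theta_j$ by (3). By Lemma III.3 and (6), $\hat L\Gamma_0$ is a lattice of density at most $C\prod_j\theta_j\le CK^mS$. The images under $\hat L$ of the standard basis vectors lie in one coset of this lattice, and they are within $CK\sigma$ of the points $\ell(a)$. This proves (5). ∎

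For achievability, we apply Blackwell's steering rule [15] to an unbiased estimate of the imbalance, with a drift argument as in [16].

**Lemma IV.2.** *Suppose $\hat{\mathbf X}_0=0$, the increments of $\hat{\mathbf X}_n\in E$ are bounded by a constant, and $\hat{\mathbf X}_n-\mathbf X_n$ is a martingale. Suppose $\mathbf U_n$ minimizes $\langle\mu_u,\hat{\mathbf X}_{n-1}\rangle$ over $\mathcal U^*$, with ties broken in a fixed order.*

*Modify this strategy so that it aborts, and thereafter repeats one critical experiment, once $\|\hat{\mathbf X}_n\|>C_1\log N$, where $C_1$ is a large constant. It may also abort on another event of probability at most $1/N$. Then*
$$\max_{n\le N}\mathrm{Reg}_n\le C\big(1+(\mathbb E\|\hat{\mathbf X}_N-\mathbf X_N\|^2)^{1/2}\big),$$
*where the expectation refers to the unmodified strategy.*

*Proof.* The increment of $\hat{\mathbf X}_n$ has conditional mean $\mu_{\mathbf U_n}$. By (1) and the inequality
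$$\|x+w\|\le\|x\|+\frac{\langle x,w\rangle}{\|x\|}+\frac{\|w\|^2}{2\|x\|},$$
the norm $\|\hat{\mathbf X}_n\|$ has drift at most $-c$ outside a fixed ball. For a small constant $\theta>0$, it follows that
$$\mathbb E[e^{\theta\|\hat{\mathbf X}_n\|}\mid\mathcal F_{n-1}]\le(1-c)e^{\theta\|\hat{\mathbf X}_{n-1}\|}+C.$$
Thus $\sup_n\mathbb Ee^{\theta\|\hat{\mathbf X}_n\|}\le C$. With $C_1=2/\theta$, the probability of aborting by time $N$ is at most $C/N$. Since $\|\mathbf X_n\|\le CN$, aborting adds at most $C$ to $\mathbb E\|\mathbf X_n\|$. Now apply Lemma III.1(b). ∎

**Theorem IV.2.** *For every regular instance with $d\ge1$, there is $\Delta_0$ such that, for all large $N$,*
$$S_{\rm c}(N,\Delta_0)\le C\,\Psi(N^{-1/2})(\log N)^d.$$

*Proof.* Put $\sigma=N^{-1/2}$. Choose points $\ell'(a)$ within $\sigma$ of $\ell(a)$, in a coset of a lattice of density at most $2\Psi(\sigma)$. Their means $\mu_u'$ are within $\sigma$ of the affinely independent vectors $\mu_u$. The affine map taking each $\mu_u'$ to $\mu_u$ therefore differs from the identity by $O(\sigma)$.

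Applying this map gives points $\hat\ell(a)$ within $C\sigma$ of $\ell(a)$. They have means exactly $\mu_u$, and their differences generate a lattice of density at most $C\Psi(\sigma)$.

Use Lemma IV.2 with $\hat{\mathbf X}_n=\sum_{k\le n}\hat\ell(\mathbf U_k,\mathbf Y_k)$. The error is a martingale with second moment at most $CN\sigma^2=C$. At each time $n$, the estimate lies in a known coset of the lattice. By Lemma III.3, it takes at most $C\Psi(\sigma)(\log N)^d$ values before aborting. One more state records an abort. ∎

Together, the two theorems show that for every fixed $\Delta\ge\Delta_0$,
$$\limsup_{N\to\infty}\frac{\log S_{\rm c}(N,\Delta)}{\log N}=\frac12\limsup_{\sigma\to0}\frac{\log\Psi(\sigma)}{\log(1/\sigma)},\tag{7}$$
and the same identity holds for the lower limits.

## V. Memory Requirement of a Typical Instance

We now treat both kinds of controller together. In the clocked case put $\nu=m$ and $\Gamma=\Gamma_0$. In the stationary case put $\nu=m+2$ and $\Gamma=\mathbb Z^{\mathcal A}$. Define
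$$\mathcal B(Q)=\{v\in\Gamma:|\tau v|\le Q^2,\ \|\Pi v\|\le Q\}.$$
This set has about $Q^\nu$ points per unit volume of imbalance. Time counts as two dimensions because it scales as the square of the noise. The next lemma shows that the imbalances of these points are typically well spread.

**Lemma V.1.** *For almost every instance with $d\ge1$, every $\epsilon>0$ and all large $Q$:*

*(a) $\|Lv\|\ge Q^{-\nu/d-\epsilon}$ for every nonzero $v\in\mathcal B(Q)$;*

*(b) every point of $E$ is within $Q^{-\nu/d+\epsilon}$ of $L\mathcal B(Q)$.*

*Proof.* We adapt the classical Borel–Cantelli and transference arguments [14].

(a) Almost every instance is regular and has, for each $u$, pairwise distinct $p_j^u$. It suffices to work in a small product of balls around such an instance, on which (3) holds uniformly.

For a unit vector $w\in\mathbb R^{\mathcal Y}$, let $f_w(p)=\sum_yw_y\log p(y)$. Its gradient along the simplex vanishes only when $w$ is parallel to $p$. For each $u$, this happens at no more than one of the centers $p_j^u$. By compactness of the unit sphere, we can shrink the balls so that the following holds. For every $u$ and $w$, and all critical $j$ with at most one exception, $f_w$ has derivative at least $c$ in some fixed direction throughout the ball of $p_j^u$.

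Fix $p_1$, which fixes $\mathcal B(Q)$. Given $v\ne0$, choose $u$ whose block $v_u=(v_{uy})_y$ has $\|v_u\|\ge c\|v\|$. Put $w=v_u/\|v_u\|$, and let $j_0$ be the exceptional index, or any critical index if there is none. Freeze all parameters except the $d$ distributions $p_j^u$ with $j\in\mathcal H^*\setminus\{j_0\}$. Then
$$(Lv)_{j_0}-(Lv)_j=\|v_u\|f_w(p_j^u)+\text{constant}.$$
By Fubini's theorem, the parameters with $\|Lv\|\le\eta$ have measure at most $C(\eta/\|v\|)^d$.

By (3), a vector $v\in\mathcal B(Q)$ with $\|Lv\|\le1$ has length at most $CQ$ in the clocked case and $CQ^2$ in the stationary case. The number of $v\in\mathcal B(Q)$ with $\|v\|\le R$ is at most $CR^{m+d}$ and $CQ^mR^{d+1}$, respectively. Summing dyadically over these ranges gives $\sum_v\|v\|^{-d}\le CQ^\nu$.

For $\eta=Q^{-\nu/d-\epsilon/2}$, the exceptional parameters thus have measure at most $CQ^{-d\epsilon/2}$. The Borel–Cantelli lemma along $Q=2^i$, and monotonicity of $\mathcal B(Q)$, give (a).

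(b) For small $\epsilon'>0$, consider the following body in the span of $\Gamma$:
$$\mathcal K=\{v:|\tau v|\le q^2,\ \|\Pi v\|\le q,\ \|Lv\|\le\tfrac12q^{-\nu/d-\epsilon'}\}.$$
Its volume is of order $q^{-d\epsilon'}$. By (a), its first minimum is at least 1 for large $q$. By Minkowski's second theorem, its last minimum is at most $Cq^{d\epsilon'}$. Hence $\Gamma+C'q^{d\epsilon'}\mathcal K$ covers the span, for some constant $C'\ge1$.

Apply this to the point with coordinates $(0,0,x)$, choosing $q$ so that $C'q^{1+d\epsilon'}=Q$. We obtain $v\in\mathcal B(Q)$ with $\|Lv-x\|\le C'q^{-\nu/d+d\epsilon'}$. This proves (b) when $\epsilon'$ is small. ∎

**Theorem V.1.** *Let $(S,\nu)$ be $(S_{\rm c},m)$ or $(S_{\rm s},m+2)$. For almost every instance with $d\ge1$, there is $\Delta_0$ such that, for all fixed $\Delta\ge\Delta_0$ and $0\le\delta<d/(3d+\nu)$,*
$$\lim_{N\to\infty}\frac{\log S(N,\Delta N^\delta)}{\log N}=(1-2\delta)\frac{d\nu}{2(d+\nu)}.$$

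*Proof.* Put $\Theta=N^\delta$, and define $\kappa$ by
$$\kappa(1+\nu/d)=\tfrac12-\delta.\tag{8}$$
The claimed limit is $\kappa\nu$. The condition on $\delta$ is equivalent to $\delta<2\kappa$, and we also have $2\kappa+\delta<1$.

*Lower bound.* Take $\delta/2<\kappa'<\kappa$ and $t=\lfloor N^{2\kappa'}\rfloor$. Form $B=\lfloor N/(2t)\rfloor$ consecutive blocks. In the clocked case they have length $t$. In the stationary case their lengths are independent and uniform on $\{t,\dots,2t-1\}$.

By Lemmas III.1(a) and IV.1, some block has mean prediction error at most $C\Theta/\sqrt B$ and fails to be clean with probability at most $C\Theta/B=o(1)$. Let $\mathbf M'$ and $\mathbf M$ be its first and last states, and let $z(\mathbf M',\mathbf M)$ be the conditional mean of its displacement. For a large constant $A$, with probability at least $1/2$ the block is clean and its count vector satisfies
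$$\|\Pi\mathbf V\|\le A\sqrt t,\qquad\|L\mathbf V\|\le A\Theta,\qquad\|L\mathbf V-z(\mathbf M',\mathbf M)\|\le A\Theta\sqrt{t/N}.$$

Two such count vectors for the same pair of states differ by some $v\in\mathcal B(2A\sqrt t)$ with $\|Lv\|\le CN^{\delta+\kappa'-1/2}$. Since $\kappa'<\kappa$, equation (8) and Lemma V.1(a) force $v=0$ for large $N$. Given the past, at most $S$ count vectors therefore qualify, where $S$ is the number of states.

Since $\Theta=o(t)$, Lemma III.2 bounds the conditional probability of each by $Ct^{-m/2}$. In the stationary case the block length must also equal the time coordinate of the vector, which contributes a factor $1/t$. In both cases $1/2\le CSt^{-\nu/2}$, so $S\ge cN^{\kappa'\nu}$. Let $\kappa'\uparrow\kappa$.

*Upper bound.* Take $\kappa'>\kappa$ and $Q=\lceil N^{\kappa'}\rceil$. By (8) and Lemma V.1(b), every point of $E$ is within $h=\min\{1,\Theta Q/\sqrt N\}$ of $L\mathcal B(Q)$, for large $N$.

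Each $x\in E$ is then a convex combination of the finitely many points of $L\mathcal B(Q)$ within $3h$ of $x$. Otherwise some unit vector $e$ would have $\langle x'-x,e\rangle<0$ for all these points $x'$, and a point within $h$ of $x+2he$ would contradict this.

The controller stores an integer vector $v$, initially zero, and steers with $\hat{\mathbf X}=Lv$. After observing $(u,y)$, it increases $v_{uy}$ by one. Whenever $\tau v$ reaches $2Q^2$, it replaces $v$ with a random $v'\in\mathcal B(Q)$ such that
$$\mathbb E[Lv'\mid v]=Lv,\qquad\|Lv'-Lv\|\le3h.$$
Replacements are between $Q^2$ and $3Q^2$ steps apart. Thus $\hat{\mathbf X}_n-\mathbf X_n$ is a martingale, with second moment at most $9h^2N/Q^2\le9\Theta^2$ at time $N$.

Abort as in Lemma IV.2, and also when $\|\Pi v\|>Q\log N$. By Azuma's inequality between replacements, the latter event has probability $o(1/N)$. The regret is therefore at most $C\Theta$, with $C$ independent of $\kappa'$.

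Every stored vector has $|\tau v|\le2Q^2$, $\|\Pi v\|\le Q\log N$ and $\|Lv\|\le C\log N$. This gives at most $CQ^{m+2}(\log N)^{m+d}$ states, and the rule is stationary. In the clocked case $\tau v=n\bmod2Q^2$ is known, which saves the factor $Q^2$. In both cases $S\le N^{\kappa'\nu+o(1)}$. Let $\kappa'\downarrow\kappa$. ∎

## VI. Examples

Throughout this section, $\Delta$ is a sufficiently large constant.

### A. The First Setup of [1]

There are two alternatives and two binary experiments. Each experiment has law $(0.2,0.8)$ under its own alternative and $(0.8,0.2)$ under the other two hypotheses. The instance is regular, with $d=1$ and $m=2$.

**Corollary VI.1.** *For this instance, $S_{\rm c}(N,\Delta)$ and $S_{\rm s}(N,\Delta)$ are $\Theta(\log N)$. For almost every nearby instance, they are $N^{1/3+o(1)}$ and $N^{2/5+o(1)}$, respectively.*

*Proof.* The increments of $\mathbf X_n$ are $\pm(\log2)(1,-1)$. Lemma IV.2 with $\hat{\mathbf X}=\mathbf X$ gives a stationary controller with $O(\log N)$ states.

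Conversely, suppose $S\le N$ states suffice, and use blocks of length $S$. Under either experiment, each sign has probability at least $1/5$. From any initial state, each of the $S+1$ displacements therefore occurs jointly with some final state with probability at least $5^{-S}/S$. Two displacements share a final state, so every block has mean prediction error at least $c5^{-S}/S$. Lemma IV.1 gives $5^{-S}/S\le C\sqrt{S/N}$, and hence $S\ge c\log N$.

The second statement is Theorem V.1 with $\delta=0$. ∎

### B. Rational Probabilities

We use the following consequence of Baker's theory [17]. For fixed positive rationals $q_i$, there are $c,\omega>0$ such that every nonzero sum $\sum_iv_i\log q_i$ with integer coefficients has absolute value at least $c\|v\|^{-\omega}$.

**Corollary VI.2.** *Consider a regular instance with $d\ge1$ and rational probabilities. If $L\Gamma_0$ is discrete, then $S_{\rm c}(N,\Delta)=O((\log N)^d)$. Otherwise $S_{\rm c}(N,\Delta)\ge N^c$ for some $c>0$ and all large $N$.*

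*Proof.* In the first case $\Psi$ is bounded, and Theorem IV.2 applies.

In the second case, take a lattice of density $H$ that is admissible for $\Psi(\sigma)$, and its associated map $\hat L$. By Lemma III.3 and Minkowski's second theorem, $\Gamma_0\cap\ker\hat L$ contains $m$ independent vectors of length at most $CH$. One of them has $Lv\ne0$, since $L\Gamma_0$ is not discrete.

Two coordinates of $Lv$ then differ, and their difference is an integer combination of logarithms of fixed rationals. Thus
$$cH^{-\omega}\le\|Lv\|=\|(L-\hat L)v\|\le C\sigma H.$$
Hence $\Psi(\sigma)\ge c\sigma^{-1/(\omega+1)}$, and Theorem IV.1 applies. ∎

The second setup of [1] adds two experiments in which $(0.2,0.8)$ is replaced by $(1-10^{-7},10^{-7})$. Their nonzero divergence is about $2.72$, against $0.83$ for the original pair. So the instance is regular and the new experiments are the critical ones. The group $L\Gamma_0$ contains $(1,-1)$ multiplied by $\log(2\cdot10^6)$ and by $\log(8\cdot10^6/9999999)$. These logarithms have irrational ratio, because 3 divides $9999999$. This setup therefore needs polynomially many states.

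### C. An Instance Without an Exponent

Take $d+1$ alternatives and $d+1$ binary experiments, where experiment $u$ distinguishes only alternative $u$ from hypothesis 1. Let its log-likelihood ratio take the values $\theta>0$ and $-1$. This is realized by giving the first outcome the probability $x\in(0,1)$ with $xe^{-\theta}+(1-x)e=1$. The matrix $D$ is a positive multiple of the identity, so the instance is regular.

**Corollary VI.3.** *If $\theta$ is a Liouville number, then $\log S_{\rm c}(N,\Delta)/\log N$ has lower limit $0$ and upper limit $d/2$.*

*Proof.* The increments are $\theta f_u$ and $-f_u$, where $f_u=e_u-\mathbf 1/(d+1)$. Take fractions $p/q$ with $\eta=|\theta-p/q|\to0$ and $q=\eta^{-o(1)}$. The lattice generated by the $f_u/q$ gives $\Psi(\eta)\le Cq^d=\eta^{-o(1)}$.

Let $v^u$ count $q$ first outcomes and $p$ second outcomes of experiment $u$, and fix $u_0$. Then $v^u-v^{u_0}\in\Gamma_0$ and
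$$L(v^u-v^{u_0})=(q\theta-p)(f_u-f_{u_0}).$$
For a small constant $c$, every lattice admissible for $\Psi(c\eta)$ therefore contains $d$ independent vectors of length $O(q\eta)$. Thus $\Psi(c\eta)\ge\eta^{-d+o(1)}$. Now apply (7) and its counterpart for lower limits, together with $c\le\Psi(\sigma)\le C\sigma^{-d}$. ∎

## VII. Conclusion

The optimal confidence rate of [1] needs no memory, but approaching it with error $O(1/n)$ typically needs polynomially many states. We found the exact exponent for almost every instance, with and without a clock. With a clock, we characterized the exponent of every regular instance by lattice approximation of its log-likelihood ratios.

The results do not cover degenerate games, regret budgets beyond the range of Theorem V.1, or a regret constraint imposed only at the final time. An analogue of (7) for stationary controllers also remains open.
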